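# The Expected Network Jackknife for Fixed k-cycles and k-stars: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1 Expected Jackknife Variance of k-cycle Counts

**Theorem 1.1.** *Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Given them, let $G_n$ contain each edge $ij$ independently with probability $\rho_n w(\xi_i,\xi_j)\le 1$. Here $w\ge0$ is a fixed symmetric measurable function (necessarily bounded), $0<\rho_n\le1$, and $n\rho_n\to\infty$.*

*Fix $k\ge3$. For $m\in\{n-1,n\}$, let $Z_m$ be the number of $k$-cycles of $G_n$ on the nodes $1,\dots,m$, divided by $\binom mk\rho_n^k$. Let $Z_{(i)}$ be the analogue of $Z_{n-1}$ with node $i$ deleted, let $\bar Z$ be the mean of the $Z_{(i)}$, and let $J_n=\sum_{i=1}^n(Z_{(i)}-\bar Z)^2$. Put*

$$f(x)=E\big[w(\xi_1,\xi_2)w(\xi_2,\xi_3)\cdots w(\xi_k,\xi_1)\mid\xi_1=x\big],$$

$$\sigma^2=\Big(\frac{k!}{2}\Big)^2\operatorname{Var}f(\xi_1),\qquad \tau_n=\frac{k!\,(k-1)!}{2}\cdot\frac{Ef(\xi_1)}{n^{k-1}\rho_n^k}.$$

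*(a) As $n\to\infty$,*

$$\begin{aligned}(n-1)\operatorname{Var}Z_{n-1}&=\sigma^2+(1+o(1))\,\tau_n+o(1),\\ (n-1)EJ_n&=\sigma^2+(k+o(1))\,\tau_n+o(1).\end{aligned}\tag{1}$$

*(b) These two quantities converge to the same non-zero constant if and only if $f$ is not almost everywhere constant and $n^{k-1}\rho_n^k\to\infty$. The constant is then $\sigma^2$, and*

$$\begin{aligned}&(n-1)EJ_n-(n-1)\operatorname{Var}Z_{n-1}\\&\quad=\frac{k^2-1}{n^{2k-2}}\,E\operatorname{Var}\Big(\sum_t w(\xi_1,\xi_{t_1})w(\xi_{t_1},\xi_{t_2})\cdots w(\xi_{t_{k-1}},\xi_1)\,\Big|\,\xi_1\Big)+o(1)\to0,\end{aligned}\tag{2}$$

*where $t$ runs over the $(k-1)$-tuples of distinct nodes other than $1$.*

Part (b) is Theorem 1.1 of Lin's manuscript, with a correction. Lin states the conclusion without the two conditions in (b), and in that generality it is false. For fixed $k$, part (b) proves it in every case in which it holds. The statement also fails if Lin's condition $k^2\ll n$ is read as allowing $k\to\infty$. Remark 1.1 gives the counterexamples.

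**Proof 1.1.**

We write the expected jackknife as a difference of two ordinary variances, so that one variance formula gives both lines of (1). Up to (7), the argument applies to any pattern with $p$ nodes and $k$ edges, normalized by $\binom mp\rho_n^k$. For cycles, $p=k$. Assume $n\ge2p$.

For a set $S$ of $p$ nodes, let $h_S$ be $\rho_n^{-k}$ times the number of copies of the pattern in $G_n$ with node set $S$. Then $Z_n$ is the average of all the $h_S$, and $Z_{(i)}$ is the average of those with $i\notin S$. Every $S$ omits the same number of nodes, so $\bar Z=Z_n$ and $J_n=\sum_iZ_{(i)}^2-nZ_n^2$. Each $Z_{(i)}$ has the law of $Z_{n-1}$ and the mean of $Z_n$. Hence

$$EJ_n=n\,(\operatorname{Var}Z_{n-1}-\operatorname{Var}Z_n).\tag{3}$$

By exchangeability, $c_r=\operatorname{Cov}(h_S,h_T)$ depends on $S,T$ only through $r=|S\cap T|$. Disjoint sets induce independent graphs, so $c_0=0$. As in Hoeffding (1948), grouping the pairs $(S,T)$ by $r$ gives

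$$\operatorname{Var}Z_m=\sum_{r=1}^p\pi_r(m)\,c_r,\qquad \pi_r(m)=\binom pr\binom{m-p}{p-r}\Big/\binom mp.\tag{4}$$

Cancelling factorials shows that $\pi_r(n)/\pi_r(n-1)=\frac{(n-p)^2}{n(n-2p+r)}$. With $v_r=(n-1)\pi_r(n-1)c_r$, equations (3) and (4) therefore become

$$(n-1)\operatorname{Var}Z_{n-1}=\sum_{r=1}^pv_r,\qquad (n-1)EJ_n=\sum_{r=1}^p\frac{rn-p^2}{n-2p+r}\,v_r.\tag{5}$$

The weight of $v_r$ in the second sum tends to $r$. It remains to find the size of each $v_r$.

If $S\cap T=\{1\}$, then $h_S$ and $h_T$ share no potential edge and no latent position except $\xi_1$. Given $\xi_1$, they are independent with the same mean. Since $\pi_1(m)\sim p^2/m$,

$$v_1=(p^2+o(1))\operatorname{Var}E[h_S\mid\xi_1].\tag{6}$$

For $r\ge2$, expand $c_r$ over the boundedly many pairs consisting of a potential copy on $S$ and one on $T$. We count shared edges, as Bickel et al. (2011) do. Two copies with $d$ common edges are both present with probability $O(\rho_n^{2k-d})$, and the product of their separate probabilities is $O(\rho_n^{2k})$. The pair thus contributes $O(\rho_n^{-d})$ to $c_r$. If the common edges form a forest, then $d\le r-1$. Since $\pi_r(m)=O(m^{-r})$,

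$$\text{a pair whose common edges form a forest contributes } O\big((n\rho_n)^{1-r}\big)=o(1)\text{ to }v_r.\tag{7}$$

Now let the pattern be the $k$-cycle. There are $(k-1)!/2$ potential cycles on $S$, so $E[h_S\mid\xi_1]=\frac{(k-1)!}2f(\xi_1)$ when $1\in S$. The common edges of two different $k$-cycles form a forest. Hence (7) covers every pair except a cycle paired with itself, which contributes $\rho_n^{-k}Ef(\xi_1)-(Ef(\xi_1))^2$ to $c_k$. As $\pi_k(m)\sim k!/m^k$, we obtain

$$v_1\to\sigma^2,\qquad v_r\to0\quad(1<r<k),\qquad v_k=(1+o(1))\tau_n+o(1).$$

Substituting in (5) proves (a).

By (1), a common non-zero limit exists exactly when $\tau_n\to0$ and $\sigma^2>0$. These are the two conditions in (b), because a non-constant $f\ge0$ has positive mean. Under them the left side of (2) tends to $0$.

The explicit term in (2) also tends to $0$. Its summands are bounded, and given $\xi_1$, two summands with disjoint tuples are independent. Only $O(n^{2k-3})$ pairs of tuples intersect, so the term is $O(1/n)$. This proves (b). ∎

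**Remark 1.1.** None of the three restrictions can be dropped.

*Non-constant $f$.* For $w\equiv1$ and $\rho_n=1/2$, both quantities in (1) tend to $0$.

*Sparsity.* Take $k=3$, $w(x,y)=4xy$ and $\rho_n=n^{-3/4}/4$. Then $n\rho_n\to\infty$ and $f(x)=64x^2/9$, but $\tau_n$ has order $n^{1/4}$. Both quantities in (1) diverge, and $EJ_n/\operatorname{Var}Z_{n-1}\to3$. The gap in Lin's argument is in equation (8) of the manuscript. It bounds the contribution of cycles paired with themselves by $O(n^{-1}(n\rho_n)^{-k})$, whereas the true order is $(n\rho_n)^{-k}$. For the true variance, the transition at $n^{k-1}\rho_n^k\asymp1$ is known; see Chatterjee et al. (2025, Theorem 2.11).

*Fixed $k$.* The identities (5) are exact for all $p\le n/2$, but finite limits need not exist when $k$ grows. Take $w=4\cdot\mathbf 1_{[0,1/2]^2}$ and $\rho_n=1/4$. Then $h_S=a4^k\,\mathbf 1\{\xi_j\le1/2\text{ for all }j\in S\}$, where $a\ge1$ is the number of potential copies on $S$. For $p\le k+1$, which covers both cycles and stars,

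$$c_r=a^2\,4^{2k-p}(2^r-1)\ge4^{k-1}r.$$

The mean overlap is $\sum_r r\pi_r(m)=p^2/m$. So (4) gives $(n-1)\operatorname{Var}Z_{n-1}\ge4^{k-1}p^2$, which diverges however slowly $k\to\infty$.

**Remark 1.2.** Lin expands the jackknife and the variance separately into counts at single nodes, and conditions repeatedly on latent positions. Lin, Lunde and Sarkar (2020) study convergence in probability, which is not claimed here. They split the count into a U-statistic and edge noise, treating the first by the theorem of Arvesen (1969) and the second by estimates of Bickel et al. (2011). Identity (3) removes the need for the separate expansions, the split and both imported results.

The algebra behind (3)–(5) is classical for U-statistics of independent data, and the coefficient $rn-p^2$ already occurs in Arvesen's work. That the jackknife counts a variance component of order $r$ about $r$ times goes back to Efron and Stein (1981). Le Minh (2026, Proposition 6) proves this for row-column exchangeable arrays. Those two papers use orthogonal decompositions, which are not needed here.

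## 2 Expected Jackknife Variance of k-star Counts

**Theorem 2.1.** *Let $G_n$ be as in Theorem 1.1, with $n\rho_n\to\infty$, and fix $k\ge2$. Define $Z_m$ and $J_n$ as before, but counting stars with $k$ edges and dividing by $\binom m{k+1}\rho_n^k$. Put*

$$D(x)=\int_0^1w(x,y)\,dy,\qquad g(x)=D(x)^k+k\int_0^1w(x,y)D(y)^{k-1}\,dy.$$

*Then $(n-1)EJ_n$ and $(n-1)\operatorname{Var}Z_{n-1}$ both converge to $(k+1)^2\operatorname{Var}g(\xi_1)$. This limit is non-zero exactly when $g$ is not almost everywhere constant. Moreover,*

$$\begin{aligned}&(n-1)EJ_n-(n-1)\operatorname{Var}Z_{n-1}\\&\quad=\frac{k^2(k+1)^2}{n^{2k}}\,E\operatorname{Var}\Big(\sum_tw(\xi_{t_1},\xi_1)\prod_{j=2}^kw(\xi_{t_1},\xi_{t_j})\,\Big|\,\xi_1\Big)+o(1)\to0,\end{aligned}\tag{8}$$

*where $t$ runs over the $k$-tuples of distinct nodes other than $1$.*

This is Lin's Theorem 2.1 for fixed $k$, with the missing condition for a non-zero limit supplied.

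**Proof 2.1.**

Apply (5)–(7) with $p=k+1$. A set $S$ containing node $1$ carries $k+1$ potential stars. Node $1$ is the centre of one and a leaf of the other $k$, so $E[h_S\mid\xi_1]=g(\xi_1)$. By (6), $v_1\to(k+1)^2\operatorname{Var}g(\xi_1)$. Every subgraph of a star is a forest, so (7) gives $v_r\to0$ for all $r\ge2$. Both limits now follow from (5).

As in (2), only intersecting tuples contribute to the conditional variance in (8). There are $O(n^{2k-1})$ such pairs, so the explicit term is $O(1/n)$. ∎

**Remark 2.1.** Two variants of the setting leave both theorems unchanged.

Lin takes $Z_{n-1}$ from $G_{n-1}$ and assumes $\rho_{n-1}\sim\rho_n$. This only replaces $\rho_n$ by $\rho_{n-1}$ in the calculation of $\operatorname{Var}Z_{n-1}$.

One may also allow an unbounded $w$ with $\iint w^{2k}<\infty$, using edge probabilities $\min(\rho_nw,1)$ with $\rho_n\to0$. Boundedness was used only to control expectations of products of at most $2k$ values of $w$, and Hölder's inequality does this too. Since $\min(w,1/\rho_n)\to w$ in $L^{2k}$, the functions $f$ and $g$ of the truncated graphon converge in $L^2$ to those of $w$, and the same limits result.

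## References

Arvesen, J. N. (1969). Jackknifing U-statistics. *Ann. Math. Statist.* 40, 2076–2100.

Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39, 2280–2301.

Chatterjee, S., Chatterjee, A., Chakraborty, A. and Bhattacharya, B. B. (2025). Asymptotic normality of subgraph counts in sparse inhomogeneous random graphs. arXiv:2512.12937.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Le Minh, T. (2026). Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Lin, Q. Jackknife Estimate of Large Networks (Proof-2- kcycle and kstar). Manuscript.

Lin, Q., Lunde, R. and Sarkar, P. (2020). On the theoretical properties of the network jackknife. arXiv:2004.08935.
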